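# Attraction Basins of Slowly Cooled Spherical Glasses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to exponential order, how a slowly cooled spherical spin glass is distributed among its states. The Hamiltonian is any finite mixture of $p$-spin terms, with no field and with some $p\ge3$. Under Langevin dynamics its $p$-spin couplings are switched on in proportion to $r^p$ as $r$ goes from 0 to 1. For a pure model this is simulated annealing. For a mixture it is a version of the continuation proposed by Chandra and Ioffe. A state is a small ball, and $N\to\infty$ is taken before the cooling rate, the final temperature and the radius of the ball go to zero. We prove that the state reached has probability $e^{-N\Sigma_k+o(N)}$, where $\Sigma_k=\frac12\ln(k-1)-\frac{k-2}{k}$ and $k$ is the lowest degree present. In a pure model $\Sigma_k$ is the full configurational entropy, so Edwards' hypothesis of equal weights holds at exponential order. Any two-spin term makes the exponent vanish, and a subexponential family of states then attracts the system. Sudden quenches are not covered.

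## I. Introduction

Counting the metastable states of a glass does not tell us which of them the dynamics will find. Edwards' hypothesis is that the relevant states are found with equal probability [1], and it underlies the usual reading of effective temperatures in mean-field glasses [2]. Chandra and Ioffe asked whether, on the contrary, a few states can attract almost everything [3]. From numerical solutions for the mixed $2+3$ spherical model they proposed two types of glass, both with exponentially many states. In the first every basin is exponentially small, and in the second some basin is large. They also suggested finding the state with the large basin when the two-spin term dominates, and then following it as the three-spin term is turned on.

Basins of the pure model were studied in [4] through the dynamical equations of [5], and numerical work shows that mixed models can behave differently [6]. Rigorous results concern mainly the number of states [7, 8] and the energy that can be reached. Low-temperature Langevin dynamics reaches the threshold energy of the pure model [9]. For mixtures, Subag's algorithm [10] reaches the best energy available to Lipschitz algorithms [11]. At high temperature, annealing samples the Gibbs measure [12]. None of these results says how many states are populated below the dynamical transition. That is the question we answer.

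Let $\xi(q)=\sum_{p=k}^P\gamma_p^2q^p$, with $k\ge2$, $P\ge3$ and $\gamma_k,\gamma_P>0$. The energy on the unit sphere of $\mathbb R^N$ is $-Nh_N$, where

$$h_N(y)=N^{-1/2}\sum_p\gamma_p\sum_{i_1,\dots,i_p}J_{i_1\dots i_p}\,y_{i_1}\cdots y_{i_p}$$

and the couplings are independent standard Gaussians. Fix a temperature $T=1/\beta$ and a duration $\tau$, and set

$$r_t=t/\tau,\qquad U_t(y)=\beta h_N(r_ty),\qquad 0\le t\le\tau .$$

Let $\sigma^N_t$ be the diffusion on the sphere with generator $L_t=N^{-1}\Delta+\nabla U_t\cdot\nabla$, started at a uniformly random point. For a pure model this is ordinary annealing. For $\xi=xq^2+(1-x)q^3$, the effective mixing parameter $x/(x+r^2(1-x))$ falls from 1 to $x$ during the cooling.

Let $\rho$ be the law of $\sigma^N_\tau$ given the couplings. The *basin weight* $\mathcal P(\sigma)$ is the $\rho$-measure of the ball of radius $\eta$ about $\sigma$. Put

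$$\Sigma_k=\tfrac12\ln(k-1)-\frac{k-2}{k}.$$

**Theorem.** *Fix $\xi$ and $\delta>0$. Take $\eta$ small enough, then $T$ small enough, then $\tau$ large enough. There is $c>0$ such that, for large $N$ and with probability at least $1-e^{-cN}$ over the couplings:*

*(a) some union of at most $e^{N(\Sigma_k+\delta)}$ balls of radius $\eta$ has $\rho$-measure at least $1-e^{-cN}$;*

*(b) every union of at most $e^{N(\Sigma_k-\delta)}$ such balls has $\rho$-measure at most $e^{-cN}$;*

*(c) $|N^{-1}\ln\mathcal P(\sigma)+\Sigma_k|\le\delta$ outside a set of $\rho$-measure $e^{-cN}$.*

The pure $k$-spin model has $e^{N\Sigma_k+o(N)}$ local minima [7]. Slow cooling therefore spreads the system as widely as the number of states allows, and by (b) even the largest basin is exponentially small. For $k=2$ we have $\Sigma_2=0$, so at most $e^{\delta N}$ states attract the system, although the mean number of local minima is exponential [8]. Under this protocol both types of glass thus occur, and the second occurs exactly when a two-spin term is present.

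Section II relates basin weights to the work done during cooling and describes the limit $N\to\infty$. Section III computes the work and proves the theorem, and Section IV discusses it. The appendices contain the proof of the limit and a count of states.

## II. The Approach

We say that an event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cN}$ for some $c>0$ independent of $N$. Two standard facts are used throughout.

- **(F1)** The derivatives of $h_N$ of order at most 3 have operator norm at most $C$ on $|y|\le2$, w.o.p. These suprema also have bounded moments [13].
- **(F2)** For each $\epsilon>0$, w.o.p. and for all $|y|\le2$, the spectral measure of $\nabla^2h_N(y)$ is within bounded-Lipschitz distance $\epsilon$ of the semicircle law of variance $\xi''(|y|^2)$.

Fact (F2) holds because at fixed $y$ the Hessian is a GOE matrix up to rank two. Deviations have probability $e^{-cN^2}$ [14], and (F1) permits a union bound over a net. We also need the value

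$$\int\ln(2\sqrt v-\lambda)\,d\mathrm{sc}_v(\lambda)=\tfrac12\ln v+\tfrac12 \tag{1}$$

for the semicircle law $\mathrm{sc}_v$ of variance $v$.

### A. Work and dissipation

Let $W=\int_0^\tau(\partial_tU_t)(\sigma^N_t)\,dt$, and let $d\sigma$ be the uniform probability measure on the sphere. Weight each trajectory by the exponential of $N$ times the work done so far. The weighted density solves $\partial_t\pi=L_t^*\pi+N(\partial_tU_t)\pi$ with $\pi_0=1$, so it equals $e^{NU_t}$. This is Jarzynski's identity [15]. For given couplings, any set $E$ and any $w$, it yields

$$\mathbb P(\sigma^N_\tau\in E,\ W\ge w)\le e^{-Nw}\int_Ee^{N\beta h_N}\,d\sigma . \tag{2}$$

A lower bound on the work therefore bounds the weight of every state, with no need to prove that the dynamics mixes.

Let $\rho_t$ be the density of $\sigma^N_t$ given the couplings. Let $u_t=\nabla U_t-N^{-1}\nabla\ln\rho_t$, with gradients taken on the sphere, so that $\partial_t\rho_t=-\operatorname{div}(\rho_tu_t)$. Then

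$$\frac d{dt}\int\big(U_t-N^{-1}\ln\rho_t\big)\rho_t\,d\sigma=\int\big(\partial_tU_t+|u_t|^2\big)\rho_t\,d\sigma .$$

Put $I_t=\mathbb E|u_t(\sigma^N_t)|^2$, averaged over the couplings as well. Since $\int\rho_t\ln\rho_t\ge0$, (F1) gives

$$\int_0^\tau I_t\,dt\le C\beta\qquad\text{for all }N\text{ and }\tau. \tag{3}$$

### B. The limit $N\to\infty$

We represent the limit as a curve in a Hilbert space. This is a form of the Gaussian conditioning and tree expansions used for iterative algorithms [16].

For a Hilbert space $V$, let $\mathcal T(V)=\bigoplus_{p:\gamma_p>0}\mathrm{Sym}^{p-1}V$. Set

$$\mathcal H_0=\mathbb Re\oplus L^2[0,\tau],\qquad \mathcal H_{j+1}=\mathcal H_0\oplus\mathcal T(\mathcal H_j).$$

The unit vector $e$ stands for the initial condition, and $L^2[0,\tau]$ for the thermal noise. These spaces increase with $j$. The completion $\mathcal H$ of their union satisfies $\mathcal H=\mathcal H_0\oplus\mathcal T(\mathcal H)$. Let $P_j$ be the projection on $\mathcal H_j$, with $P_{-1}=0$. Define

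$$\Theta(y)=\bigoplus_p\sqrt p\,\gamma_p\,y^{\otimes(p-1)}\in\mathcal H\ominus\mathcal H_0,\qquad h(y)=\langle y,\Theta(y)\rangle .$$

Writing $\Theta'(y)$ for the derivative, we have

$$\langle\Theta(y),\Theta(z)\rangle=\xi'(\langle y,z\rangle),\qquad P_{j+1}\Theta(y)=\Theta(P_jy),$$

$$\nabla h(y)=\Theta(y)+\Theta'(y)^*y,\qquad \Theta'(y)^*\Theta(z)=\xi''(\langle y,z\rangle)\,z. \tag{4}$$

On $\mathcal H$, let $U_t(y)=\beta h(r_ty)$ and consider

$$\sigma_t=e+\sqrt2\,1_{[0,t]}+\int_0^t\big[\nabla U_s(\sigma_s)-\mu_s\sigma_s\big]ds,\qquad \mu_t=1+\langle\sigma_t,\nabla U_t(\sigma_t)\rangle. \tag{5}$$

Let $B$ be the Brownian motion in $\mathbb R^N$ that drives $\sigma^N$.

**Lemma 1.** *Equation (5) has a unique solution on $[0,\tau]$, and $|\sigma_t|=1$.*

*(i) Let $\mathcal K$ be a compact subset of the ball of radius $3/2$ in $\mathcal H$, and let $\epsilon>0$. There is a random linear contraction $\mathcal J:\mathcal H\to\mathbb R^N$ such that, w.o.p., for all $t\le\tau$ and $y,z\in\mathcal K$, each of the following has norm at most $\epsilon$:*

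$$\mathcal J\sigma_t-\sigma^N_t,\qquad \mathcal J1_{[0,t]}-N^{-1/2}B_t,\qquad \langle\mathcal Jy,\mathcal Jz\rangle-\langle y,z\rangle,$$

$$h_N(\mathcal Jy)-h(y),\qquad \nabla h_N(\mathcal Jy)-\mathcal J\nabla h(y).$$

*(ii) Let $C(t,s)=\langle\sigma_t,\sigma_s\rangle$ and $K(t,s)=\beta^2r_t^2r_s^2\,\xi''(r_tr_sC(t,s))$. For $t\ge s$, let $R$ solve*

$$\partial_tR(t,s)=-\mu_tR(t,s)+\int_s^tR(t,v)K(t,v)R(v,s)\,dv,\qquad R(s,s)=1. \tag{6}$$

*Then $C\ge0$ and $0\le R(t,s)\le e^{C_\beta(t-s)}$, with $C_\beta$ independent of $\tau$. The component of $\sigma_t$ in $L^2[0,\tau]$ is $\sqrt2\,R(t,\cdot)1_{[0,t]}$.*

Equation (6) is the response equation of [5], established at constant temperature in [17]. Appendix I gives a proof that covers our protocol. Since $\partial_tU_t(y)=\langle y,\nabla U_t(y)\rangle/t$, Lemma 1 shows that w.o.p. $W$ is arbitrarily close to

$$w_\tau=\int_0^\tau(\mu_t-1)\,\frac{dt}t,\qquad\text{where}\quad |\mu_t-1|\le C\beta r_t^2. \tag{7}$$

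### C. The energy barrier

Set

$$A(q)=\int_0^q\sqrt{\xi''},\qquad \Phi(y)=h(y)-A(|y|^2),$$

and define $\Phi_N$ in the same way from $h_N$. The number $A(1)$ is the algorithmic threshold of [10, 11]. We need that bound together with a description of the points that nearly attain it.

**Lemma 2.** *$\Phi\le0$ on $\mathcal H$. Suppose that $|y|=1$ and $\Phi(y)=-D$, and put $q_j=|P_jy|^2$. Then $q_0$, $q_{j+1}-q_j$ and $|\Phi(P_jy)|$ tend to zero as $D\to0$, uniformly in $y$ and $j$.*

*Proof.* For any $y$, write $h(y)=\sum_{j\ge0}h_j$, where $h_j=\langle(P_{j+1}-P_j)y,\Theta(y)\rangle$. By (4) and Cauchy–Schwarz,

$$h_j\le\sqrt{(q_{j+1}-q_j)\,(\xi'(q_j)-\xi'(q_{j-1}))},\qquad q_{-1}=0 .$$

Apply the arithmetic–geometric mean inequality with weight $\sqrt{\xi''(q_j)}$. Since $\xi''$ is increasing,

$$h_j\le\tfrac12\big[A(q_{j+1})-A(q_{j-1})\big]-\tfrac12\varepsilon_j,\qquad \varepsilon_j=\int_{q_j}^{q_{j+1}}\Big(\sqrt{\xi''(q)}-\sqrt{\xi''(q_j)}\Big)dq\ge0 .$$

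Summing gives $\Phi(y)\le-\frac12A(q_0)-\frac12\sum_j\varepsilon_j$. This proves $\Phi\le0$. It also controls $q_0$ and the increments, because $\xi''$ is strictly increasing.

Finally, $h(P_jy)=\sum_{i<j}h_i$ and $\sum_{i\ge j}h_i\le A(1)-A(q_{j-1})$. Hence $h(P_jy)\ge A(q_{j-1})-D$. ∎

The function $\Phi$ is nonpositive and has bounded Hessian on each spherical shell. It follows that

$$|\nabla\Phi(y)|^2\le C_z|\Phi(y)|\qquad\text{for } z\le|y|^2\le1,\ z>0. \tag{8}$$

Here $\nabla\Phi(y)=\nabla h(y)-2\sqrt{\xi''(|y|^2)}\,y$.

## III. Results

### A. A lower bound on the work

Let $\xi_r(q)=\beta^2\xi(r^2q)$, and define

$$\mu_*(r)=\min_{0\le q<1}\Big[\frac1{1-q}+\xi_r'(1)-\xi_r'(q)\Big],\qquad w_*=\int_0^1(\mu_*(r)-1)\,\frac{dr}r .$$

**Proposition 1.** *For each $T>0$, $\liminf_{\tau\to\infty}w_\tau\ge w_*$.*

*Proof.* Fix $\tau$. Along a subsequence of $N$, the measures $I_t\,dt$ converge weakly to a measure $\mathcal I$, whose mass is at most $C\beta$ by (3). Put $\ell(s_1,s_2)=\sqrt{(s_2-s_1)\,\mathcal I([s_1,s_2])}$.

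*Step 1: small dissipation implies local equilibrium.* We use the argument of Cugliandolo, Dean and Kurchan [18]. Fix $t$ and the couplings, and let $f_s(y)=\mathbb E[\sigma^N_t\mid\sigma^N_s=y]$. For $s_1<s_2\le t$, write

$$\sigma^N_{s_2}-\sigma^N_{s_1}=\int_{s_1}^{s_2}(L_s\sigma)(\sigma^N_s)\,ds+M,$$

where $\sigma$ denotes the vector of coordinate functions and $M$ is the martingale increment. Let $\mathcal R_s=N^{-1}\sum_i\mathbb E[\nabla f^i_s\cdot\nabla\sigma^i]$, evaluated at $\sigma^N_s$. Itô's formula and integration by parts give, respectively,

$$\mathbb E\langle\sigma^N_t,M\rangle=2\int_{s_1}^{s_2}\mathcal R_s\,ds,\qquad \mathbb E\langle f_s,L_s\sigma\rangle=-\mathcal R_s+\mathbb E\langle f_s,u_s\rangle .$$

Use $|f_s|\le1$ and average over the couplings to obtain

$$\Big|\mathbb E\big\langle\sigma^N_t,\ \sigma^N_{s_2}-\sigma^N_{s_1}-\tfrac12M\big\rangle\Big|\le\int_{s_1}^{s_2}\sqrt{I_s}\,ds .$$

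In $L^2$, $M$ differs from $\sqrt{2/N}\,(B_{s_2}-B_{s_1})$ by $O(N^{-1/2})$. Taking $s_2=t$ and applying Lemma 1, we get

$$\Big|1-C(t,s)-\int_s^tR(t,v)\,dv\Big|\le\ell(s,t). \tag{9}$$

Next, for a smooth observable $\varphi_t$ we have $\frac d{dt}\mathbb E\varphi_t(\sigma^N_t)=\mathbb E[\partial_t\varphi_t+\langle\nabla\varphi_t,u_t\rangle]$. With $\varphi_t(y)=\langle y,\nabla U_t(y)\rangle$ this gives

$$|\mu_t-\mu_s|\le C\beta\,\big[\ell(s,t)+(t-s)/\tau\big]. \tag{10}$$

*Step 2: local equilibrium forces $\mu\ge\mu_*$.* We claim that for each $\epsilon>0$ there is an $n$ such that

$$\tau\ge n^2,\quad t+n\le\tau,\quad \mathcal I([t,t+n])\le n^{-2}\quad\Longrightarrow\quad\mu_t\ge\mu_*(r_t)-\epsilon .$$

If not, there are counterexamples $(\tau_n,t_n)$ with $r_{t_n}\to r$ and $\mu_{t_n}\to\mu<\mu_*(r)$. Consider the system

$$\bar R'=-\mu\bar R+\big(\bar R\,\xi_r''(\bar C)\big)*\bar R,\qquad \bar C(t)=1-\int_0^t\bar R,\qquad \bar R(0)=1,$$

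where $*$ is convolution on $[0,\infty)$. By (6), (9) and (10), the shifted functions $R(t_n+t,t_n+s)$ and $C(t_n+t,t_n+s)$ solve the two-time form of this system on bounded sets, with errors that tend to zero. By Gronwall's inequality they converge locally uniformly to $\bar R(t-s)$ and $\bar C(t-s)$.

Lemma 1(ii) now shows that the solution is global, with $\bar R\ge0$ and $\bar C\ge0$. So $\bar C$ decreases to some $q\in[0,1)$, and

$$\int_0^\infty\bar R=1-q,\qquad \int_0^\infty\bar R\,\xi_r''(\bar C)=\xi'_r(1)-\xi'_r(q).$$

Integrating the first equation of the system over $[0,\infty)$ gives

$$-1=-\mu(1-q)+(1-q)\big(\xi_r'(1)-\xi_r'(q)\big).$$

Hence $\mu\ge\mu_*(r)$, a contradiction.

*Step 3.* The times excluded in Step 2 have total length at most $C\beta n^3+n$, whatever the value of $\tau$. The bound in (7) shows that they contribute $o(1)$ to $w_\tau$ as $\tau\to\infty$. The same bound controls small $r$. Letting $\epsilon\to0$ completes the proof. ∎

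### B. Evaluation at low temperature

Define

$$S(T)=\tfrac12\ln\frac{T}{\sqrt{\xi''(1)}}-\frac34 .$$

**Proposition 2.** *As $T\to0$, $\ w_*=\beta A(1)+S(T)+\Sigma_k+o(1)$.*

*Proof.* Put $\zeta=\beta^2\xi$, $s=r^2$ and $a=sq$. Then $w_*=\int_0^1\min_{0\le a<s}\partial_s\Psi(s,a)\,ds$, where

$$\Psi(s,a)=\tfrac12\Big[\ln\Big(1-\frac as\Big)+\zeta(s)-\zeta(a)-(s-a)\zeta'(a)\Big].$$

The $a$-derivative of $\partial_s\Psi$ has the sign of $\psi(a)-s$, with

$$\psi(a)=a+\zeta''(a)^{-1/2},\qquad \psi'=1-\frac{T\xi'''}{2(\xi'')^{3/2}} .$$

For small $T$ and $k=2$, $\psi$ is increasing on $[0,1]$. For $k\ge3$, the function $\xi'''/(\xi'')^{3/2}$ decreases from $+\infty$ near $0$ and is bounded away from $0$ by a constant independent of $T$. So for small $T$, $\psi$ first decreases from $+\infty$ and then increases.

In both cases the minimizer is either $0$ or the largest root $a(s)$ of $\psi(a)=s$. The difference $\partial_s\Psi(s,a(s))-\partial_s\Psi(s,0)$ has derivative $\frac12[s^{-2}-(s-a)^{-2}]\le0$. The minimizer therefore switches once, at a value $s_d$, from $0$ to the branch $a(s)$. We have $s_d\to0$ as $T\to0$, because for fixed $s$ the choice $a=s/2$ eventually beats $a=0$.

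On the branch $a(s)$ we have $\partial_a\Psi=-\sqrt{\zeta''(a)}$. Thus $\Psi(s,a(s))+\beta A(a(s))$ is an antiderivative of the integrand. With $a_d=a(s_d)$,

$$w_*=\Psi(1,a(1))+\beta A(a(1))+\Sigma_d,\qquad \Sigma_d=\Psi(s_d,0)-\Psi(s_d,a_d)-\beta A(a_d).$$

Since $1-a(1)=T\xi''(a(1))^{-1/2}$, Taylor's formula gives

$$\Psi(1,a(1))=\tfrac12\ln\frac T{\sqrt{\xi''(1)}}+\tfrac14+O(T),\qquad \beta A(a(1))=\beta A(1)-1+O(T).$$

It remains to show that $\Sigma_d\to\Sigma_k$. If $k=2$, then $a_d=0$ and $\Sigma_d=0$. If $k\ge3$, put $q=a_d/s_d$. The switching condition and the equation $\psi(a_d)=s_d$ read

$$(s_d-a_d)\,\zeta'(a_d)=q,\qquad (s_d-a_d)^2\,\zeta''(a_d)=1 .$$

As $a_d\to0$, only the lowest term of $\xi$ matters. These two relations then give

$$1-q\to\frac1{k-1},\qquad \zeta(a_d)\to\frac{(k-2)^2}{k(k-1)},\qquad \beta A(a_d)\to\frac{2(k-2)}k .$$

Therefore

$$\Sigma_d=-\tfrac12\ln(1-q)+\tfrac12\big[\zeta(a_d)+q\big]-\beta A(a_d)\ \longrightarrow\ \Sigma_k .\qquad∎$$

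### C. The weight of one state

We now show that $\beta A(1)+S(T)$ bounds the free energy of a single reachable state. A small ball may also contain much deeper minima, so we first restrict to points that cannot be improved beyond $A(1)$ by a few gradient steps.

Let $\Lambda$ bound the Hessian of $\Phi_N$ on the shell $\frac12\le|y|\le2$, as in (F1). Given $\sigma$ and an integer $m$, define $y_0=\sigma$ and $y_{l+1}=y_l+\Lambda^{-1}\nabla\Phi_N(y_l)$. Set

$$\mathcal G=\big\{\sigma\text{ on the sphere}:\ |\nabla\Phi_N(\sigma)|\le T^{9/20},\ \ \Phi_N(y_m)\le T^2\big\}.$$

**Proposition 3.** *Given $\delta>0$, take $m$ large, $\eta$ small, and then $T$ small. W.o.p., every ball $\mathcal B$ of radius $\eta$ satisfies*

$$\int_{\mathcal G\cap\mathcal B}e^{N\beta h_N}\,d\sigma\le e^{N(\beta A(1)+S(T)+\delta)} .$$

*Proof.* Write $g_\sigma=\nabla\Phi_N(\sigma)$ and $\mathsf M_\sigma=-\nabla^2\Phi_N(\sigma)$. Up to rank one, $\mathsf M_\sigma$ equals $2\sqrt{\xi''(1)}-\nabla^2h_N(\sigma)$. By (F2), its spectral measure is uniformly close to a shifted semicircle law $\nu$ with lower edge $0$.

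*Step 1: reduction to smaller balls.* If $\sigma,\sigma'\in\mathcal G$ and $|\sigma'-\sigma|\le b$, then

$$|\mathsf M_\sigma(\sigma'-\sigma)|\le2T^{9/20}+Cb^2 .$$

So $\sigma'-\sigma$ is within $b/8$ of the spectral subspace of $\mathsf M_\sigma$ for $[-\lambda,\lambda]$, where $\lambda=8(2T^{9/20}/b+Cb)$. This subspace has dimension at most $C\lambda N$. Hence the part of $\mathcal G$ within distance $b$ of $\sigma$ is covered by $e^{C\lambda N}$ balls of radius $b/2$ with centres in $\mathcal G$.

Iterate from $b=2\eta$ down to $b\le T^{1/3}$. This covers $\mathcal G\cap\mathcal B$ by at most $\exp[CN(\eta+T^{7/60})]$ balls of radius $T^{1/3}$ with centres in $\mathcal G$.

*Step 2: a Gaussian bound.* Let $\phi(\lambda)=[1-(1-\lambda/\Lambda)^{2m}]/\lambda$. This polynomial is positive on $[-\Lambda,\Lambda]$. Taylor expansion of the $m$ gradient steps gives

$$\Phi_N(y_m)-\Phi_N(\sigma)=\tfrac12\langle g_\sigma,\phi(\mathsf M_\sigma)g_\sigma\rangle+O_m(|g_\sigma|^3).$$

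Consider one of the small balls, with centre $\sigma_0$, and a point $\sigma=\sigma_0+w$ of $\mathcal G$ in it. Abbreviate $g=g_{\sigma_0}$ and $\mathsf M=\mathsf M_{\sigma_0}$. Then $g_\sigma=g-\mathsf Mw+O(T^{2/3})$ and $\mathsf M_\sigma=\mathsf M+O(T^{1/3})$. Also $T^{-1/2}|w|^2\le T^{1/6}$. Using $\Phi_N(y_m)\le T^2$, we find

$$\beta h_N(\sigma)\le\beta A(1)-\frac\beta2\Big[\big\langle g-\mathsf Mw,\ \phi(\mathsf M)(g-\mathsf Mw)\big\rangle+T^{1/2}|w|^2\Big]+o_T(1),$$

where $o_T(1)\to0$ as $T\to0$ with $m$ fixed.

Thicken the sphere to a shell of width $1/N$ and extend the integral to all $w\in\mathbb R^N$. The unit ball has volume $(2\pi e/N)^{N/2}e^{o(N)}$. So $N^{-1}$ times the logarithm of the contribution of this small ball is at most

$$\beta A(1)+\tfrac12\ln T-\tfrac12-\frac1{2N}\ln\det\big(\mathsf M^2\phi(\mathsf M)+T^{1/2}\big)+o_T(1)+o_N(1).$$

By (F2), $N^{-1}\ln\det(\cdots)$ is at least $\int\ln(\lambda^2\phi(\lambda))\,d\nu$, up to an arbitrarily small error. As $m\to\infty$, this integral increases to $\int\ln\lambda\,d\nu$, which equals $\frac12\ln\xi''(1)+\frac12$ by (1). Substitution gives $\beta A(1)+S(T)$. The number of small balls adds only $C(\eta+T^{7/60})$ to the exponent. ∎

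### D. The number of reachable states

Fix levels $0=z_0<z_1<\dots<z_n=1$ and put $\lambda_i=2\sqrt{\xi''(z_i)}$. An *$\epsilon$-chain* is a sequence $y_1,\dots,y_n\in\mathbb R^N$ such that

$$|\langle y_i,y_j\rangle-z_{\min(i,j)}|\le\epsilon,\qquad |\nabla h_N(y_i)-\lambda_iy_i|\le\epsilon .$$

It is thus a sequence of marginal near-critical points with nearly orthogonal increments, like the paths of [10]. Define

$$\Delta_i=z_i-z_{i-1},\qquad \Delta_i'=\xi'(z_i)-\xi'(z_{i-1}),\qquad \theta_i=\frac{\Delta_i\xi''(z_i)-\Delta_i'}{\Delta_i\xi''(z_i)+\Delta'_i}.$$

**Proposition 4.** *Given the levels and $\delta,\eta>0$, there is $\epsilon>0$ such that w.o.p. the endpoints $y_n$ of all $\epsilon$-chains are covered by at most*

$$\exp N\Big[\sum_i(\operatorname{artanh}\theta_i-\theta_i)+\delta\Big]$$

*balls of radius $\eta$.*

The proof is in Appendix II.

The sum in the exponent can be brought arbitrarily close to $\Sigma_k$. As $z_1\to0$ we have $\theta_1\to(k-2)/k$, so the first term tends to $\Sigma_k$. For fixed $z_1$ and $i\ge2$, we have $\theta_i=O(\Delta_i)$. The remaining terms then sum to $O(\sum_{i\ge2}\Delta_i^3)$, which vanishes as the levels are refined.

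### E. Proof of the theorem

By Propositions 1 and 2, for small $T$ and then large $\tau$,

$$w_\tau\ge\beta A(1)+S(T)+\Sigma_k-\delta/8. \tag{11}$$

Apply (2) to sets of the form $E=\{h_N\le\text{const}\}$. With Lemma 1 this shows that $\beta h(\sigma_\tau)\ge w_\tau$. For small $T$ we therefore have

$$-T\ln\beta\le\Phi(\sigma_\tau)\le0. \tag{12}$$

*(a)* Choose levels for which the sum in Proposition 4 is at most $\Sigma_k+\delta/2$. Let $\epsilon$ be given by that proposition with error $\delta/2$.

By (12) and Lemma 2, for small $T$ each $z_i$ with $i<n$ is arbitrarily close to some $|P_{j_i}\sigma_\tau|^2$, and $\Phi(P_{j_i}\sigma_\tau)$ is arbitrarily small. By (8), the vectors $P_{j_1}\sigma_\tau,\dots,P_{j_{n-1}}\sigma_\tau,\sigma_\tau$ satisfy the chain conditions in $\mathcal H$ with tolerance $\epsilon/2$. By Lemma 1(i), $\sigma^N_\tau$ is w.o.p. the endpoint of an $\epsilon$-chain. Proposition 4 and Markov's inequality give (a).

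*(b)* Choose $m$, $\eta$ and $T$ as in Proposition 3, with error $\delta/4$. By (8) and (12),

$$|\nabla\Phi(\sigma_\tau)|\le C\sqrt{T\ln\beta}\le\tfrac12T^{9/20}.$$

Take $m$ gradient steps from $\sigma_\tau$ in $\mathcal H$. The resulting point has $\Phi\le0$ by Lemma 2. So Lemma 1(i) shows that $\sigma^N_\tau\in\mathcal G$ w.o.p. By (11), the event

$$\mathcal E=\big\{\sigma^N_\tau\in\mathcal G,\ \ W\ge\beta A(1)+S(T)+\Sigma_k-\delta/4\big\}$$

holds w.o.p. By Markov's inequality, its conditional probability given the couplings is exponentially close to 1, w.o.p.

Now (2) and Proposition 3 give, simultaneously for all balls $\mathcal B$ of radius $\eta$,

$$\mathbb P(\sigma^N_\tau\in\mathcal B,\ \mathcal E\mid\text{couplings})\le e^{-N(\Sigma_k-\delta/2)}. \tag{13}$$

Summing over at most $e^{N(\Sigma_k-\delta)}$ balls proves (b).

*(c)* Apply (a) with radius $\eta/2$ and error $\delta/2$. The balls of that cover whose measure is below $e^{-N(\Sigma_k+\delta)}$ carry total measure at most $e^{-N\delta/2}$. Every point $\sigma$ in one of the other bal ls has $\mathcal P(\sigma)\ge e^{-N(\Sigma_k+\delta)}$.

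Conversely, take a maximal $2\eta$-separated subset of $\{\mathcal P>e^{-N(\Sigma_k-\delta)}\}$. It has at most $e^{N(\Sigma_k-\delta)}$ points, since the balls of radius $\eta$ about them are disjoint. Part (b), with radius $2\eta$, shows that this set has exponentially small measure. ∎

## IV. Discussion

The exponent $\Sigma_k$ has appeared in two independent ways. In the work, it arises at the point $s_d$ where the plateau of the correlation function jumps from zero. In the count, it arises from the first link of the chain. Both take place at small radius, where only the lowest-degree interaction matters. At exponential order, states neither merge nor split during the rest of the protocol.

For a pure model, Proposition 4 with $n=1$ counts all approximate threshold states and gives $\Sigma_k$. Part (b) then says that slow cooling misses every exponentially small fraction of these states, however that fraction is selected. This is the sense in which Edwards' hypothesis holds. The bound (13) is sharp but applies to typical runs. For the largest basin, with rare runs included, we obtain only $e^{-cN}$ with $c$ depending on the parameters.

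For a mixture, the mean number of local minima has exponent $\operatorname{artanh}\theta-\theta$, where $\theta=(\xi''(1)-\xi'(1))/(\xi''(1)+\xi'(1))$ [8]. This exceeds $\Sigma_k$ as soon as two degrees are present, so the populated states are exponentially fewer than this mean count.

In the $2+3$ family the basin exponent is $\Sigma_3\approx0.0132$ at $x=0$, and zero for every $0<x<1$. The large basins anticipated in [3] therefore survive continuation to any $x>0$, in the sense that $N^{-1}\ln(1/\mathcal P)$ can be made arbitrarily small. We do not prove a polynomial bound. By (12), these states lie at the algorithmic threshold. In this family that threshold falls short of the ground state [10, 11].

Three questions remain open here.

1. We do not know whether a sudden quench of the pure model has the same exponent. Inequality (2) need not be sharp when dissipation is extensive.
2. Our states are balls observed at a time independent of $N$. We do not follow the dynamics to an exact minimum at fixed $N$.
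3. In the $2+3$ family, the jump in Proposition 2 appears when $3(1-x)T>(2x)^{3/2}$. This suggests a critical line at $x\sim T^{2/3}$ between the two types of glass. We have proved only its limit as $T\to0$ at fixed $x$.

## Appendix I

Here we prove Lemma 1. We write $\approx$ for equality up to an arbitrarily small error, w.o.p. and uniformly on bounded sets.

*The embedding.* Let $V_0\subset\mathcal H_0$ be spanned by $e$ and the step functions of a finite grid. Put $V_{-1}=0$ and $V_{j+1}=V_0\oplus\mathcal T(V_j)$ for $j\ge0$. These spaces have finite dimension.

On $V_0$, send $e$ to $\sigma^N_0$ and $f$ to $N^{-1/2}\int f\,dB$. This map is approximately an isometry. Orthonormalize it and call the result $\mathcal J$.

Suppose inductively that $\mathcal J$ is an isometry on $V_j$ with two properties:

- it is determined by $\sigma^N_0$, $B$ and the values of $\nabla h_N$ on $\mathcal JV_{j-1}$;
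- $\nabla h_N(\mathcal Jy)\approx\mathcal J\nabla h(y)$ for $y\in V_{j-1}$.

In a basis adapted to $\mathcal JV_{j-1}$, these data reveal exactly the coefficients of $h_N$ with at most one index outside that space. By Gaussian conditioning and rotation invariance, the other coefficients keep their original law.

Take $y\in V_j$ and put $y'=P_{j-1}y\in V_{j-1}$. The restriction of $h_N$ to $\mathcal JV_j$ involves finitely many unrevealed coefficients, each of variance $O(1/N)$. Therefore

$$h_N(\mathcal Jy)\approx h_N(\mathcal Jy')+\langle\nabla h_N(\mathcal Jy'),\mathcal J(y-y')\rangle\approx h(y')+\langle\nabla h(y'),y-y'\rangle=h(y).$$

The last equality holds because $h(y)=\langle y,\Theta(y')\rangle$ is affine in $y-y'$. Both sides are polynomials of bounded degree on a fixed finite-dimensional space. So their gradients along $V_j$ also agree approximately.

The component of $\nabla h_N(\mathcal Jy)-\nabla h_N(\mathcal Jy')$ orthogonal to $\mathcal JV_j$ equals $Z(\Theta(y)-\Theta(y'))$. Here $Z$ is a matrix from $V_{j+1}\ominus V_j$ to $(\mathcal JV_j)^\perp$ with independent Gaussian entries of variance $1/N$. It is approximately an isometry, and we extend $\mathcal J$ by its orthonormalization.

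The component of $\nabla h(y)$ orthogonal to $V_j$ is precisely $\Theta(y)-\Theta(y')$. By induction, the component of $\nabla h_N(\mathcal Jy')$ orthogonal to $\mathcal JV_j$ is negligible. This closes the induction.

For a fine grid and large $j$, the space $V_j$ approximates any given compact subset of $\mathcal H$. Extending $\mathcal J$ by zero on $V_{j+1}^\perp$ gives the last three estimates in (i). The vector $\mathcal J1_{[0,t]}$ approximates the linear interpolation of $N^{-1/2}B_t$ on the grid, which gives the second estimate.

*The dynamics.* In Itô form, with the Euclidean gradient,

$$d\sigma^N=\Big[\nabla U_t-\big(1-\tfrac1N+\langle\sigma^N,\nabla U_t\rangle\big)\sigma^N\Big]dt+\sqrt{2/N}\,\big(dB-\sigma^N\langle\sigma^N,dB\rangle\big).$$

The last martingale has total quadratic variation $2\tau/N$, so w.o.p. it is uniformly small.

Equation (5) has a unique solution at least until $|\sigma_t|=3/2$. Include in $\mathcal K$ the vectors $r\sigma_t$, $0\le r\le1$, up to that time. Then $\mathcal J\sigma_t$ and $\sigma^N_t$ satisfy the same integral equation up to a small error, and the drift is Lipschitz by (F1). Gronwall's inequality gives $\mathcal J\sigma_t\approx\sigma^N_t$. In particular $|\sigma_t|=1$, so the solution extends to $[0,\tau]$.

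*The response.* The Picard series for (6) is dominated by a Catalan series, which gives

$$|R(t,s)|\le\exp\big[(\|\mu\|_\infty+2\|K\|_\infty^{1/2})(t-s)\big].$$

Define

$$\tilde\sigma_t=R(t,0)\,e+\sqrt2\,R(t,\cdot)1_{[0,t]}+\int_0^tR(t,s)\,\beta r_s\,\Theta(r_s\sigma_s)\,ds .$$

The operator $\Theta'(y)^*$ vanishes on $\mathcal H_0$. Hence (4) gives

$$\beta r_t^2\,\Theta'(r_t\sigma_t)^*\tilde\sigma_t=\int_0^tR(t,s)K(t,s)\,\sigma_s\,ds .$$

Combining this with (5) and (6), we find that $d_t=\sigma_t-\tilde\sigma_t$ satisfies

$$\dot d_t=-\mu_td_t+\beta r_t^2\,\Theta'(r_t\sigma_t)^*d_t+\int_0^tR(t,s)K(t,s)\,d_s\,ds,\qquad d_0=0 .$$

So $\sigma_t=\tilde\sigma_t$.

Suppose that $C\ge0$ on $[0,t]^2$. Then $K\ge0$ and $R>0$ there, and the formula for $\tilde\sigma$ gives $C(t_1,t_2)\ge R(t_1,0)R(t_2,0)>0$. By continuity, positivity holds up to time $\tau$. ∎

## Appendix II

Here we prove Proposition 4. We use a version of the Kac–Rice computation of [7, 8] in which points are counted through the volumes of their neighbourhoods.

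Fix $\kappa>0$, and take $b\ll\kappa^2$ and then $\epsilon\ll b$. Below, $\omega$ denotes errors that can be made arbitrarily small by these three choices, made in that order. Put $b'=b+\epsilon+Cb^2/\kappa^2=b(1+\omega)$.

For $\mathbf y=(y_1,\dots,y_n)$, let $Q$ be its Gram matrix and let $g_i=\nabla h_N(y_i)-\lambda_iy_i$. Put $Q^0_{ij}=z_{\min(i,j)}$, so that

$$\det Q^0=\prod_i\Delta_i,\qquad \det\xi'(Q^0)=\prod_i\Delta_i',$$

with $\xi'$ applied entrywise. Let $\mathcal V$ be the Lebesgue volume of the set of $\mathbf y$ such that $\max_{ij}|Q_{ij}-Q^0_{ij}|\le Cb/\kappa$ and $|g_i|\le b'$ for all $i$. Write $v_N$ for the volume of the unit ball.

*Each chain contributes a definite volume.* Given an $\epsilon$-chain, let $\mathsf M_i=\lambda_i-\nabla^2h_N(y_i)$. Move each $y_i$ independently within the ellipsoid

$$y_i+b\,(\mathsf M_i^2+\kappa^2)^{-1/2}\{w:|w|\le1\}.$$

The displacement is at most $b/\kappa$. By (F1), $|g_i|\le b'$ throughout, so the product of these ellipsoids is counted in $\mathcal V$. By (F2) and (1), its volume is at least

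$$(b^Nv_N)^n\exp\Big\{-N\sum_i\big[\tfrac12\ln\xi''(z_i)+\tfrac12\big]-N\omega\Big\}. \tag{14}$$

If $2b/\kappa<\eta$, chains with $\eta$-separated endpoints give disjoint products.

*The mean volume.* Three factors enter $\mathbb E\mathcal V$.

First, compare Lebesgue measure with the Gaussian density of covariance $Q^0/N$. This shows that the Gram constraint defines a set of volume at most

$$(2\pi e/N)^{nN/2}\prod_i\Delta_i^{N/2}\,e^{N\omega}.$$

Second, fix $\mathbf y$ and use the covariance

$$N\,\mathbb E\big[\langle\nabla h_N(y),w\rangle\langle\nabla h_N(z),w'\rangle\big]=\xi'(\langle y,z\rangle)\langle w,w'\rangle+\xi''(\langle y,z\rangle)\langle w,z\rangle\langle w',y\rangle .$$

The components of $(g_i)$ orthogonal to the span of $\mathbf y$ form $N-n$ independent centred Gaussian vectors with covariance $\xi'(Q)/N$. They are independent of the components within the span. Bounding their density by its maximum, we see that they meet the constraints with probability at most

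$$(b^Nv_N)^n\,(2\pi/N)^{-nN/2}\prod_i(\Delta_i')^{-N/2}\,e^{N\omega}.$$

Third, within the span consider

$$Y_i=\langle\nabla h_N(y_i)-\nabla h_N(y_{i-1}),\ y_i-y_{i-1}\rangle,\qquad y_0=0 .$$

At $Q=Q^0$ these variables are independent, with variances $\Delta_i(\Delta_i'+\Delta_i\xi''(z_i))/N$. Their covariance, multiplied by $N$, is continuous in $Q$. The constraints force $Y_i=\lambda_i\Delta_i+\omega$, which has probability at most

$$\exp\Big\{-N\sum_i\frac{2\Delta_i\xi''(z_i)}{\Delta_i'+\Delta_i\xi''(z_i)}+N\omega\Big\}=\exp\Big\{-N\sum_i(1+\theta_i)+N\omega\Big\}.$$

Multiply the three factors, apply Markov's inequality, and divide by (14). W.o.p., any $\eta$-separated set of endpoints then has at most

$$\exp N\Big\{\sum_i\Big[\tfrac12\ln\frac{\Delta_i\xi''(z_i)}{\Delta_i'}-\theta_i\Big]+\delta\Big\}$$

elements. The first term in the bracket equals $\operatorname{artanh}\theta_i$. A maximal separated set provides the required cover. ∎
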